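\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Down}{\operatorname{Down}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Posterior Matching Is Optimal\\ for Every Boolean Constraint Language}
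\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kesselheim, Molinaro, Patton and Singla design online algorithms by following the posterior of the offline optimum, with a correction for feasibility. We prove a matching lower bound for a broad class of problems. Fix any finite language of Boolean constraints that can reset a variable to zero. Constraints come and go, and an integral or fractional algorithm pays for the movement needed to satisfy them. We show that the optimal competitive ratio, over all numbers of variables, is exactly the infimum of the \emph{Dirichlet energy} of independent rounding schemes that never violate a constraint. Posterior matching achieves the energy of any such scheme, and no randomized algorithm beats the infimum. A deterministic algorithm with no prior comes arbitrarily close to it.

\medskip
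\noindent As consequences, posterior matching is optimal for every online covering language, where submodular costs turn out to be no harder than unit costs. We find the exact ratio of every integral Boolean constraint satisfaction problem with resets. We also prove a tight $\Theta(\e^{-1}\log d)$ bound for chasing positive bodies given by $0/1$ constraints of width $d$, with packing slack $1+\e$.
\end{abstract}

\section{Introduction}

A tight competitive analysis needs an algorithm and a lower bound, and both are usually built for one problem at a time. Kesselheim, Molinaro, Patton and Singla~\cite{KMPS} recently proposed a common source for the algorithms. By the minimax theorem, one may assume that the input comes from a known prior. The algorithm then computes the conditional expectation of the offline optimum and follows it. They call this \emph{posterior matching}. In their algorithms for set cover, weighted paging and task systems on stars, each coordinate passes its own posterior through a fixed correction, such as $u\mapsto 2(u-\frac1{2f})^+$, and moves only when it must.

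Such a rule appears to discard a great deal. The posterior is a distribution over entire solutions, and only its marginals are kept. The correction ignores the costs, and no coordinate looks at what the others have already bought.

\begin{quote}
\emph{Once the correction has been chosen optimally, how much can still be gained by leaving the posterior matching framework?}
\end{quote}

We show that nothing can be gained when the problem is specified by a list of permitted Boolean constraints. From an arbitrary online algorithm we extract a correction with which posterior matching does at least as well. The optimal competitive ratio is therefore the value of a variational problem about a single variable, and in several cases this problem can be solved by hand.

\subsection{An Illustrative Example: Two-out-of-Three SAT}\label{sec:example}

In each round we are given some clauses with three literals, and some variables that must be zero. The offline solution has to make two literals true in each current clause. The algorithm has to make one true. All variables start at $0$, and each switch from $0$ to $1$ costs one.

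Fix a prior and a variable. Let $X_t$ be its value in the offline optimum in round $t$, and let $q_t=\E[X_t\mid\cF_t]$, where $\cF_t$ is the input seen so far. The algorithm sets $x_t=1$ if $q_t\ge 2/3$, sets $x_t=0$ if $q_t\le1/3$, and otherwise keeps $x_t=x_{t-1}$. This is feasible, since some literal of every clause has posterior at least $2/3$.

Write $\Up(x)$ and $\Down(x)$ for the total upward and downward movement of a sequence. Since $\Down(x)\le\Up(x)$,
\[
\tfrac13\,\E\Up(x)\;\le\;\E\sum_t q_t(x_t-x_{t-1})\;=\;\E\sum_t X_t(x_t-x_{t-1})\;\le\;\E\Up(X).
\]
The last step holds because the sum telescopes to at most $1$ on each maximal run of rounds with $X_t=1$. So the algorithm is $3$-competitive.

The number $3$ has another meaning. Suppose that we round a fractional solution independently, turning a value $u$ into $1$ with probability $w(u)$. This never violates a clause exactly when $w=0$ on $[0,\frac13]$ and $w=1$ on $[\frac23,1]$. The least value of $\int_0^1w'(u)^2\dd u$ among such functions is $3$. Our main theorem says that this integral is a lower bound for every online algorithm.

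\subsection{Our Contributions and Technical Overview}

\subsubsection{Framework: Constraint Languages and Rounding Schemes}

The algorithm's values lie in a set $Y$, which is $\{0,1\}$ for integral problems and $[0,1]$ for fractional ones. A \emph{template} of arity $r$ is a pair $(R,K)$ with $\emptyset\ne R\subseteq\{0,1\}^r$ and $R\subseteq K\subseteq Y^r$. The offline solution must satisfy $R$ and the algorithm must satisfy $K$. If $Y=[0,1]$, we assume that $K$ is closed and meets every axis-parallel line in a possibly empty interval. All closed convex sets and all closed monotone sets qualify. If $Y=\{0,1\}$, there is no further assumption.

A \emph{language} $\Gamma$ is a finite set of templates that includes the \emph{reset} $(\{0\},\{0\})$. A reset plays the role of a page request, which forces an eviction variable to zero. A \emph{constraint} is a template applied to a tuple of distinct variables.

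\begin{definition}[Online $\Gamma$-satisfaction]
There are $m$ variables with costs $c_i>0$. Round $t$ brings a set of constraints whose relations $R$ can be satisfied simultaneously. The algorithm chooses $x^{(t)}\in Y^m$ satisfying their sets $K$. It starts at $x^{(0)}=0$ and pays $\Alg=\sum_ic_i\Up(x_i)$.

The benchmark $\OPT$ is the least cost of a Boolean trajectory that satisfies the relations $R$ of each round. Replacing every $R$ by $\conv R$ gives a polytope $P_t\subseteq[0,1]^m$ for each round, and a fractional benchmark $\LP\le\OPT$.
\end{definition}

An algorithm is $\alpha$-competitive if $\E\Alg\le\alpha\OPT+\beta$ on every input, where $\beta$ does not depend on the requests. The \emph{optimal ratio} is the infimum of the $\alpha\ge0$ that are achievable for all $m$ and all costs.

\begin{definition}[Rounding scheme]
A \emph{rounding scheme} is a family $\nu=(\nu_u)_{u\in[0,1]}$ of distributions on $Y$ for which there is a $\varphi\in L^2([0,1]^2)$ such that, for every $u$,
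\[
\nu_u\big((y,1]\big)\;=\;w(u,y):=\int_0^u\varphi(s,y)\dd s\qquad\text{for almost every }y.
\]
Its \emph{energy} is $\cE(\nu):=\iint\varphi^2=\iint(\partial_uw)^2$. It is \emph{valid} for $\Gamma$ if
\[
(\nu_{p_1}\otimes\dots\otimes\nu_{p_r})(K)=1\qquad\text{for all }(R,K)\in\Gamma\text{ and }p\in\conv R.
\]
Let $\rho(\Gamma)$ be the infimum of $\cE(\nu)$ over valid schemes, with $\inf\emptyset=\infty$.
\end{definition}

Let $I(u)=[g^-(u),g^+(u)]$ be the smallest interval containing the support of $\nu_u$. Given a prior, let $X^{(t)}$ be an optimal fractional trajectory and let $q^{(t)}=\E[X^{(t)}\mid\cF_t]$. \emph{Posterior matching with $\nu$} takes $x^{(t)}_i$ to be the point of $I(q_i^{(t)})$ closest to $x^{(t-1)}_i$.

\begin{theorem}\label{thm:main}
For every language $\Gamma$, the optimal ratio of online $\Gamma$-satisfaction is $\rho(\Gamma)$. More precisely:
\begin{enumerate}
\item[(a)] For every valid $\nu$ and every finitely supported prior, posterior matching with $\nu$ is feasible and has $\E\Alg\le\cE(\nu)\cdot\E\LP$.
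\item[(b)] For every $\alpha>\rho(\Gamma)$, some deterministic algorithm has $\Alg\le\alpha\LP$ on every input.
\item[(c)] For every $0\le\alpha<\rho(\Gamma)$, there is an $m$ for which no randomized algorithm is $\alpha$-competitive, even with unit costs and one constraint per round.
\end{enumerate}
\end{theorem}

Part (c) is our main contribution. The theorem also shows that the optimal ratio is unaffected by randomization, by weights, and by the choice between $\OPT$ and $\LP$.

\subsubsection{Applications}

Table~\ref{tab} lists the ratios that we derive. None of them needs a new hard instance.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.40\linewidth}p{0.56\linewidth}@{}}
\toprule
\textbf{Problem}&\textbf{Optimal ratio}\\
\midrule
Any online covering language & That of the best corrected running maximum of the posterior, for unit costs and for Lov\'asz extension norms.\\
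Any integral language with $K=R$ & $0$, the largest width of a prime clause, or $\infty$.\\
Satisfying one of $r$ literals when the offline solution satisfies $s$ & $r/(2s-r)$ if $s>r/2$, and $\infty$ otherwise.\\
Positive bodies with $0/1$ constraints of width $d$ and packing slack $1+\e$ & $\Theta(\e^{-1}\log d)$; $(1+1/\e+o(1))\ln d$ for fixed $\e$; exactly $2/\e$ if $d=2$ and $1/\e$ is an integer.\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}. All lower bounds hold for randomized algorithms.}
\label{tab}
\end{table}

\textbf{Online covering.} Section~\ref{sec:cover} treats irrevocable covering, as in Section~2 of \cite{KMPS}, for arbitrary monotone templates. Any improvement of their set cover guarantee, as a function of the frequency, can be obtained by changing the scalar correction alone.

\textbf{Integral constraint satisfaction.} Section~\ref{sec:csp} classifies all languages with $K=R$ and generalizes the example above. The threshold $s/r=1/2$ is also the threshold for NP-hardness of the offline promise problem~\cite{AGH}. The two differ at equality, where the offline problem is tractable and the online ratio is infinite.

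\textbf{Chasing positive bodies.} Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS} give an $O(\e^{-1}\log(d/\e))$-competitive algorithm for chasing covering constraints of width $d$ together with packing constraints that may be exceeded by a factor $1+\e$. The lower bounds known to us treat the two parameters separately: $\Omega(\log d)$ from set cover, and $\Omega(1/(\e\sqrt{\log(1/\e)}))$ from~\cite{BBLS}. Section~\ref{sec:bodies} shows that the product $\e^{-1}\log d$ is necessary.

\subsubsection{Movement Pays for Forgetting}

In our hard instance every variable carries an $n$-bit string, which evolves by the Moran model of population genetics. One hidden position holds the variable's offline value. We request constraints that hold in all $n$ positions, so the algorithm's answers define a map from strings to distributions on $Y$ that respects the templates. If this map depended only on the fraction of ones, it would be a rounding scheme. It need not: it could copy the first bit.

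We control the map through the conditional variance of a variable's value, given its present string and its future. Each step merges variables with different pasts, which raises this variance. Only movement can lower it again. Hence the algorithm's rate of movement bounds a Dirichlet form of the map. This one bound forces the map to be nearly symmetric, and it also bounds the energy of the limiting scheme with no loss in the constant.

\subsection{Scope and Comparison to Offline Approximation}

Theorem~\ref{thm:main} is in the spirit of the theorems of Raghavendra~\cite{Rag} and of Kumar, Manokaran, Tulsiani and Vishnoi~\cite{KMTV}. Under the Unique Games Conjecture, they show that rounding one generic relaxation is optimal for a whole class of constraint problems. Here the posterior takes the place of the relaxation, and the lower bound is unconditional.

Our instances are very large, so the theorem concerns ratios that do not depend on $m$. It also needs the adversary to be free to apply any template to any tuple. It therefore does not determine the ratio of paging, whose constraints come in a restricted pattern, or of vertex-arrival problems~\cite{Lu}. Larger domains and service costs remain open. Part~(b) gives a concrete algorithm, as asked for in~\cite{KMPS}, for our class of problems. It solves one convex program per round, but we make no claim about running time.

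\subsection{Further Related Work}

The closest exact lower bound is that of Tang and Zhang~\cite{TZ}, who show that the ratio of online vertex cover under edge arrivals is $2$. This is the case of a single template in Theorem~\ref{thm:cover}. Doron-Arad and Naor~\cite{DN} and Levin~\cite{Lev} prove unconditional lower bounds for integral set cover in terms of the instance size.

Strings with a hidden position, tested position by position and linked across layers by projections, are the long-code method of hardness of approximation; see~\cite{DGKR}. The chain is a variant of Moran's~\cite{Mor}. The calculation in Section~\ref{sec:example} is the usual proof of Doob's upcrossing inequality, and pathwise proofs of martingale inequalities are developed in~\cite{ABPST}. Hysteresis is used to discretize fractional online algorithms in~\cite{CC}. Our deterministic algorithm is a regularized projection in the style of~\cite{BCN,BBLS}.

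\section{The Upper Bound}\label{sec:upper}

Fix a valid scheme $\nu$, a template $(R,K)$ and $p\in\conv R$. Since $K$ is closed, it contains the product of the supports of the $\nu_{p_i}$. Filling in one coordinate at a time gives
\begin{equation}\label{eq:box}
\textstyle\prod_{i}\big(I(p_i)\cap Y\big)\subseteq K .
\end{equation}
For a sequence $q_1,q_2,\dots\in[0,1]$, its \emph{follower} starts at $x_0=0$ and takes $x_t$ to be the point of $I(q_t)$ closest to $x_{t-1}$. The follower stays in $Y$. By~\eqref{eq:box}, following any points $q^{(t)}\in P_t$ coordinatewise is feasible. The next lemma bounds the cost of doing so.

\begin{lemma}\label{lem:path}
Let $H>\cE(\nu)$. There are functions $h_t=h_t(q_1,\dots,q_t)\in[0,H]$, continuous and nondecreasing in $q_t$, with $h_0=0$, such that every sequence $q_1,\dots,q_T$ and its follower satisfy
\[
\Up(x)\le\sum_{t=1}^Tq_t(h_t-h_{t-1}).
\]
\end{lemma}

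We first use the lemma, and then prove it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For any $X_1,\dots,X_T\in[0,1]$, put $X_0=X_{T+1}=0$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t=1}^TX_t(h_t-h_{t-1})=\sum_{t=1}^Th_t(X_t-X_{t+1})\le H\cdot\Up(X).
\end{equation}
Let $\Delta_i^{(t)}$ be the increment $h_t-h_{t-1}$ for the sequence $q_i^{(1)},q_i^{(2)},\dots$, and let $X^{(t)}$ be the optimal fractional trajectory. By the lemma and~\eqref{eq:parts},
\begin{equation}\label{eq:master}
\Alg\le H\cdot\LP+\sum_t\sum_ic_i\Delta^{(t)}_i\big(q^{(t)}_i-X_i^{(t)}\big).
\end{equation}

For (a), the posterior $q^{(t)}$ lies in $P_t$. Each $\Delta_i^{(t)}$ is $\cF_t$-measurable, so the last sum has mean zero. Now let $H\downarrow\cE(\nu)$.

For (b), choose $\nu$ with $\cE(\nu)<\alpha$ and set $H=\alpha$. In place of the posterior, follow a minimizer $q^{(t)}$ over $q\in P_t$ of
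\[
\sum_ic_i\int_0^{q_i}\Big(h_t\big(q_i^{(1)},\dots,q_i^{(t-1)},u\big)-h_{t-1}\big(q_i^{(1)},\dots,q_i^{(t-1)}\big)\Big)\dd u .
\]
This function is convex and continuously differentiable, and its gradient at $q^{(t)}$ is $(c_i\Delta_i^{(t)})_i$. Since $X^{(t)}\in P_t$, first-order optimality makes every inner sum in~\eqref{eq:master} nonpositive.
\end{proof}

For the lemma we need some notation. Take $\varphi$ to be Borel, with $e(y):=\int_0^1\varphi(s,y)^2\dd s$ finite for every $y$. Then each $w(\cdot,y)$ is continuous. A \emph{gap at level $y$} is an interval $[a,b]$ such that $\{w(a,y),w(b,y)\}=\{0,1\}$ and $0<w(\cdot,y)<1$ on $(a,b)$. Gaps at one level have disjoint interiors, so Cauchy--Schwarz gives
\begin{equation}\label{eq:gaps}
\sum_{\text{gaps $[a,b]$ at level $y$}}\frac1{b-a}\;\le\;e(y).
\end{equation}
In particular there are finitely many. Their endpoints are hitting times and last-visit times of a continuous function, and so are measurable in $y$. We write $\clip(s)=\min\{1,s^+\}$.

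\begin{proof}[Proof of Lemma~\ref{lem:path}]
Choose $\eta\in(0,\frac12)$ with $\cE(\nu)\le(1-2\eta)H$. To a gap $[a,b]$ of length $\omega$ attach the sequence that starts at $z_0=0$ and takes $z_t$ to be the point closest to $z_{t-1}$ in
\[
\Big[\clip\Big(\frac{q_t-b+\eta\omega}{\eta\omega}\Big),\ \clip\Big(\frac{q_t-a}{\eta\omega}\Big)\Big].
\]
Then $z_t$ is continuous and nondecreasing in $q_t$. It equals $0$ if $q_t\le a$, and $1$ if $q_t\ge b$. It rises only when $q_t\ge b-\eta\omega$ and falls only when $q_t\le a+\eta\omega$. As $\Down(z)\le\Up(z)$, we get
\begin{equation}\label{eq:relay}
\sum_tq_t(z_t-z_{t-1})\ge(1-2\eta)\,\omega\,\Up(z).
\end{equation}
Define
\[
h_t:=\int_0^1\sum_{\text{gaps at level $y$}}\frac{z_t}{(1-2\eta)\omega}\dd y .
\]
By~\eqref{eq:gaps}, $h_t\in[0,H]$. It is nondecreasing in $q_t$, and continuous by dominated convergence.

We have $\Up(x)=\int_0^1N(y)\dd y$, where $N(y)$ counts the times $t$ with $x_{t-1}<y<x_t$. By~\eqref{eq:relay}, it suffices to show for almost every $y$ that $N(y)$ is at most the sum of $\Up(z)$ over the gaps at level $y$.

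At an upward crossing $t$ we have $y<g^-(q_t)$. Let $s$ be the preceding downward crossing, so that $y>g^+(q_s)$; if there is none, take $s=0$ and $q_0=0$. Outside a null set of levels, this gives $w(q_s,y)=0$ and $w(q_t,y)=1$. Hence between $q_s$ and $q_t$ lies a gap whose $0$-end faces $q_s$. Charge the crossing to that gap. During $[s,t]$, its sequence $z$ goes from $0$ to $1$ if $w(a,y)=0$, and from $1$ to $0$ if $w(a,y)=1$. The intervals $[s,t]$ are disjoint. So each gap is charged at most $\max\{\Up(z),\Down(z)\}=\Up(z)$ times.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We prove the following form of Theorem~\ref{thm:main}(c).

\begin{theorem}\label{thm:lower}
Let $0\le\alpha_0<\rho(\Gamma)$. There are $m$ and $\zeta>0$ with the following property. For every $\beta$ there is a finitely supported prior, with $m$ unit-cost variables and one constraint per round, under which every online algorithm has $\E\Alg>\alpha_0\E\OPT+\beta$. This holds even with \emph{tolerance} $\zeta$, meaning that the algorithm only has to come within $\ell_1$-distance $\zeta$ of $K$.
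\end{theorem}

Fix $\alpha$ with $\alpha_0<\alpha<\rho(\Gamma)$. For every $n\ge3$ we will construct a prior $\cD_n$ and a number $B_n>0$ with $\E\OPT\le B_n$, such that the following holds.

\begin{lemma}\label{lem:extract}
Suppose that for every $n\ge 3$ some deterministic algorithm with tolerance $1/n$, started from some point of $Y^m$, has $\E\Alg\le\alpha B_n$ under $\cD_n$. Then there is a valid scheme of energy at most $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\alpha<\rho(\Gamma)$, the hypothesis of the lemma fails for some $n$. Take $\zeta=1/n$ and concatenate $k$ independent samples of $\cD_n$ on the same variables. Conditioned on its random bits and on the earlier samples, an algorithm pays more than $\alpha B_n$ in expectation on each sample. Moving down is free, so $\E\OPT\le kB_n$. Choose $k\ge1$ with $k(\alpha-\alpha_0)B_n>\beta$.
\end{proof}

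The rest of the section constructs $\cD_n$ and proves Lemma~\ref{lem:extract}.

\subsection{The Hard Prior}

\paragraph{The chain.} Give the two constant strings in $\{0,1\}^n$ weight $\mu=1$. Give a string $a$ with $0<k<n$ ones the weight
\[
\mu(a)=\frac{(k-1)!\,(n-k-1)!}{(n-1)!}.
\]
Let $Z=\sum_a\mu(a)$ and $\pi=\mu/Z$.

An \emph{update} is a triple $(j,i,\xi)\in[n]^3$ with $i\ne j$. It overwrites bit $j$ with bit $i$. If $\xi=1$ and all bits other than $j$ agree, it then complements bit $j$; we call this a \emph{mutation}. There are $N=n^2(n-1)$ updates, and we identify them with $\Z_N$ in any way.

Apply a uniformly random update, condition on $j$, and suppose that the other bits contain $k$ ones. The new bit is $1$ with probability $k/(n-1)$ if $0<k<n-1$. The probability is $1/n$ if $k=0$, and $1-1/n$ if $k=n-1$. These are the conditional probabilities under $\pi$, so the update resamples a uniformly random bit of the string. Its transition operator $P$ is therefore an average of $n$ orthogonal projections in $L^2(\pi)$. In particular, $\pi$ is stationary and $P$ is self-adjoint with spectrum in $[0,1]$.

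\paragraph{Variables.} Set
\[
\kappa=\frac{2}{n(n-1)Z},\qquad T=\Big\lceil\frac{n(2\alpha+2)}{\kappa}\Big\rceil .
\]
A variable is described by an initial string $A_0$ and by \emph{keys} $\sigma_1,\dots,\sigma_T$, where $\sigma_t=(\sigma_t^0,\sigma_t^1)\in\Z_N^2$. For each description we create $n!\,\mu(A_0)$ variables, which is an integer and at least $n$. Let $m$ be the total number. A uniformly random variable has $A_0\sim\pi$ and independent uniform keys.

\paragraph{Requests.} The input is determined by a uniformly random word $\ell=(\ell_1,\dots,\ell_T)$ with letters $\ell_t=(s_t,\tau_t)\in\{0,1\}\times\Z_N$. The string $A_t$ of a variable is obtained from $A_{t-1}$ by the update
\[
U_t=\tau_t+\sigma_t^{s_t}.
\]
For $t=0,\dots,T$, \emph{batch $t$} consists of all constraints $(R,K)\in\Gamma$ on distinct variables such that
\begin{enumerate}
\item the variables have the same future keys $\sigma_{>t}$, and
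\item their strings $A_t$ satisfy $R$ in each of the $n$ positions.
\end{enumerate}
The batches are presented in order. Each is presented in $M$ consecutive passes, and each pass lists its constraints one per round, in a fixed order. Here
\[
B_n=m\Big(1+\frac{\kappa T}2\Big),\qquad M=\big\lceil n\big(2(2N)^T\alpha B_n+m\big)\big\rceil .
\]
This defines $\cD_n$. From now on, quantities attached to a variable refer to a uniformly random variable, independent of $\ell$. Given $\ell$, its updates are independent and uniform. Hence $A_t$ has law $\pi$ and is independent of $(\ell,\sigma_{>t})$.

\begin{claim}
Under $\cD_n$ we have $\E\OPT\le B_n$.
\end{claim}

\begin{proof}
Trace one position backwards. Set $j_T=1$. Set $j_{t-1}=i$ if $U_t$ has the form $(j_t,i,\xi)$, and $j_{t-1}=j_t$ otherwise. During batch $t$, give the variable the value $X_t=A_t(j_t)$. The position $j_t$ depends only on $U_{>t}$, so it is shared by the variables of any constraint in batch $t$. Thus this solution is feasible.

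We have $X_t\ne X_{t-1}$ only if $U_t$ mutates position $j_t$. That position is independent of $(A_{t-1},U_t)$, so the probability is
\[
\frac1n\cdot\frac1n\cdot\frac2Z\Big(1+\frac1{n-1}\Big)=\kappa .
\]
The upward movement of a variable is at most one plus half its number of changes.
\end{proof}

\subsection{Movement Bounds a Dirichlet Form}

Fix an algorithm as in Lemma~\ref{lem:extract}. Its total $\ell_1$-movement is at most $2\Alg+m$. There are $(2N)^T$ equally likely words, so this is at most $M/n$ on every word. Every batch therefore has a pass with movement at most $1/n$. Let $x^{(t)}$ be the algorithm's position at the start of the first such pass in batch $t$. It depends only on $\ell_{\le t}$, and it satisfies all constraints of the batch with tolerance $2/n$. Writing $x_t$ for its value at the random variable, we have
\begin{equation}\label{eq:movement}
\sum_{t=0}^{T-1}\E|x_{t+1}-x_t|\le\alpha(2+\kappa T)+1 .
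\end{equation}

We identify a distribution $\nu$ on $Y$ with its tail function $y\mapsto\nu((y,1])$ in $L^2[0,1]$, and write $\|\cdot\|$ for the norm of this space. These functions form a compact convex set $\cW$, on which norm convergence is the same as weak convergence of distributions.

Let $\chi_t(y)=\mathbf 1[y<x_t]$, and let $\cG_t$ be generated by $(\ell,\sigma_{>t},A_t)$. These $\sigma$-fields \emph{decrease} with $t$. Define
\[
W_t=\E[\chi_t\mid\cG_t],\qquad W_t^+=\E[\chi_t\mid\cG_{t+1}]=\E[W_t\mid\cG_{t+1}].
\]
Thus $W_t$ is the empirical distribution of the algorithm's values on the variables with a given string and given future keys.

\begin{lemma}\label{lem:forget}
$\sum_{t=0}^{T-1}\E\|W_t-W_t^+\|^2\le\frac14+\sum_{t=0}^{T-1}\E|x_{t+1}-x_t|$.
\end{lemma}

\begin{proof}
Let $\Phi(W)=\E\int_0^1W(1-W)\dd y\in[0,\frac14]$. By orthogonality,
\[
\Phi(W_t^+)=\Phi(W_t)+\E\|W_t-W_t^+\|^2 .
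\]
The function $s(1-s)$ is $1$-Lipschitz on $[0,1]$, and $W_{t+1}-W_t^+=\E[\chi_{t+1}-\chi_t\mid\cG_{t+1}]$. Hence $\Phi(W_t^+)\le\Phi(W_{t+1})+\E|x_{t+1}-x_t|$. Combine the two relations and sum over $t$.
\end{proof}

By~\eqref{eq:movement} and the choice of $T$, there are a time $t$ and a value of $(\ell_{\le t},\sigma_{>t+1})$ conditioned on which
\begin{equation}\label{eq:delta}
\E\|W_t-W_t^+\|^2\le\delta:=(\alpha+1/n)\,\kappa .
\end{equation}
Fix them. The letters $\ell_{>t}$ are independent of the variable and of $x_t$. So we can write $W_t=F(A_t,\sigma_{t+1})$ for a function $F:\{0,1\}^n\times\Z_N^2\to\cW$.

\begin{claim}\label{claim:poly}
If $a^1,\dots,a^r$ satisfy $R$ in every position, then for every $\sigma$ the product distribution $\bigotimes_iF(a^i,\sigma)$ gives mass at least $1-r^2/n$ to points within distance $2/n$ of $K$. Moreover, $F(0^n,\sigma)$ is supported on $[0,2/n]$.
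\end{claim}

\begin{proof}
For each $i$, independently pick a uniform variable with string $a^i$ and the given future keys. Such variables exist because $\pi$ has full support, and there are at least $n$ of them. With probability at least $1-r^2/n$ the picks are distinct, and then they form a constraint of batch $t$. The second statement holds because batch $t$ resets every variable with string $0^n$.
\end{proof}

For $G:\{0,1\}^n\to\cW$ and $a\in\{0,1\}^{n-1}$, let $D_jG(a)$ be the change in $G$ when bit $j$ goes from $0$ to $1$ and the other bits are $a$. If $a$ has $k$ ones, put
\[
\lambda(a)=\int_0^1u^k(1-u)^{n-1-k}\dd u=\frac{k!\,(n-1-k)!}{n!},
\qquad\text{and let}\qquad
Q(G)=n\sum_{j,a}\lambda(a)\|D_jG(a)\|^2 .
\]

\begin{lemma}\label{lem:smooth}
There is a function $G:\{0,1\}^n\to\cW$ such that
\[
Q(G)\le\Big(\alpha+\frac1n\Big)\frac n{n-1}
\qquad\text{and}\qquad
\sum_a\mu(a)\,\E_\sigma\|F(a,\sigma)-G(a)\|^2\le\frac{4(\alpha+1)}{n(n-1)} .
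\]
\end{lemma}

\begin{proof}
Write $A=A_t$, $A'=A_{t+1}$, $\sigma=\sigma_{t+1}$ and $(s,\tau)=\ell_{t+1}$. Then $A,\sigma^0,\sigma^1,s,\tau$ are independent. Let
\[
\bar F(a)=\E_\sigma F(a,\sigma),\qquad V=F(A,\sigma)-\bar F(A),\qquad G=P\bar F .
\]
The values of $G$ lie in $\cW$ by convexity.

Given $(s,\tau)$, the update $\tau+\sigma^s$ is uniform and independent of $A$. By reversibility,
\[
W_t^+=G(A')+V^+,\qquad\text{where }V^+=\E[V\mid s,\tau,A'].
\]
The update is also uniform given $(A,\sigma)$, and $\E[V\mid A]=0$. Therefore
\[
\E\langle G(A'),V^+\rangle=\E\langle G(A'),V\rangle=\E\langle PG(A),V\rangle=0 .
\]
Next, $A'$ is determined by $(s,\tau,A,\sigma^s)$. The projections $\E[V\mid A,\sigma^0]$ and $\E[V\mid A,\sigma^1]$ are orthogonal, because given $A$ they are independent and centered. Jensen's and Bessel's inequalities give
\[
\E\|V^+\|^2\le\tfrac12\sum_{b\in\{0,1\}}\E\big\|\E[V\mid A,\sigma^b]\big\|^2\le\tfrac12\,\E\|V\|^2 .
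\]
Write $\langle\cdot,\cdot\rangle_\pi$ for the inner product averaged over $\pi$. With~\eqref{eq:delta}, the last three displays give
\begin{equation}\label{eq:spectral}
\delta\ge\E\|W_t\|^2-\E\|W_t^+\|^2\ge\langle\bar F,(1-P^2)\bar F\rangle_\pi+\tfrac12\,\E\|V\|^2 .
\end{equation}

For $\theta\in[0,1]$ we have $1-\theta^2\ge(1-\theta)^2$ and $1-\theta^2\ge2\theta^2(1-\theta)$. We apply both to the spectrum of $P$. The first turns~\eqref{eq:spectral} into
\[
\E\|F(A,\sigma)-G(A)\|^2=\E\|V\|^2+\langle\bar F,(1-P)^2\bar F\rangle_\pi\le2\delta .
\]
Multiplying by $Z$ proves the second assertion. The second inequality gives
\[
\frac\delta2\ge\langle G,(1-P)G\rangle_\pi=\frac1{nZ}\sum_{j,a}\frac{\mu(a0)\,\mu(a1)}{\mu(a0)+\mu(a1)}\,\|D_jG(a)\|^2 ,
\]
where $a0$ and $a1$ are the two extensions of $a$. The coefficient in this sum equals $\lambda(a)$ if $a$ is constant, and $\frac n{n-1}\lambda(a)$ otherwise. Hence $Q(G)\le n^2Z\delta/2$, which is the first assertion.
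\end{proof}

\subsection{Extracting a Rounding Scheme}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $F_n$ and $G_n$ be the functions obtained above. Let $\E_u$ denote expectation over a uniform $\sigma$ and a string of independent bits with mean $u$. Define $w_n(u)=\E_uG_n\in\cW$. We use the Margulis--Russo formula and the Poincar\'e inequality for product measures (see~\cite[Chapter~8]{OD}), applied to each coordinate of $L^2[0,1]$:
\begin{equation}\label{eq:russo}
w_n'(u)=\sum_j\E_uD_jG_n,\qquad
\E_u\|G_n-w_n(u)\|^2\le u(1-u)\sum_j\E_u\|D_jG_n\|^2 .
\end{equation}

\paragraph{Concentration.} Under $\E_u$, a string $a\in\{0,1\}^n$ with $k$ ones has probability at most $1/\binom nk\le n\mu(a)$. So Lemma~\ref{lem:smooth} gives $\E_u\|F_n-G_n\|^2=O(1/n)$. A string $a\in\{0,1\}^{n-1}$ with $k$ ones has probability $n\lambda(a)\Pr[\mathrm{Bin}(n-1,u)=k]$. So~\eqref{eq:russo} gives
\[
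\E_u\|G_n-w_n(u)\|^2\le Q(G_n)\cdot u(1-u)\max_k\Pr[\mathrm{Bin}(n-1,u)=k].
\]
The right side tends to zero for each fixed $u$. Consequently
\begin{equation}\label{eq:conc}
\E_u\|F_n-w_n(u)\|^2\to0\qquad\text{for every }u\in[0,1].
\end{equation}
At $u=0$, together with Claim~\ref{claim:poly}, this shows that $w_n(0)\to0$.

\paragraph{Energy.} By~\eqref{eq:russo} and Cauchy--Schwarz,
\[
\int_0^1\|w_n'(u)\|^2\dd u\le n\sum_j\int_0^1\E_u\|D_jG_n\|^2\dd u=Q(G_n)\le\alpha+o(1).
\]
Pass to a subsequence along which $w_n'$ converges weakly in $L^2([0,1]^2)$ to some $\varphi$. Then $\iint\varphi^2\le\alpha$. For every $u$, the functions $w_n(u)$ converge weakly in $L^2[0,1]$ to $\int_0^u\varphi(s,\cdot)\dd s$. Since $\cW$ is compact, they converge in norm, and the limit is the tail function of a distribution $\nu_u$ on $Y$. Thus $\nu$ is a scheme of energy at most $\alpha$.

\paragraph{Validity.} Let $(R,K)\in\Gamma$ and $p\in\conv R$. Choose a distribution on $R$ with mean $p$, and use $n$ independent samples from it as the positions of strings $a^1,\dots,a^r$. These strings satisfy $R$ in every position, and the bits of $a^i$ are independent with mean $p_i$. By~\eqref{eq:conc},
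\[
\E\sum_i\|F_n(a^i,\sigma)-\nu_{p_i}\|^2\to0 .
\]
For each $n$ fix an outcome on which this sum is at most its mean. Then $\bigotimes_iF_n(a^i,\sigma)$ converges weakly to $\bigotimes_i\nu_{p_i}$. By Claim~\ref{claim:poly} and the portmanteau theorem, the limit gives mass one to every closed neighborhood of $K$. As $K$ is closed, it gives mass one to $K$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Online Covering}\label{sec:cover}

A \emph{covering language} $\Gamma_0$ is a finite set of templates in which $R$ and $K$ are upward closed; it has no reset. In \emph{online $\Gamma_0$-covering}, constraints arrive one at a time and stay forever, and the algorithm may only increase its variables. Its final vector is compared with the cheapest Boolean solution. The additive constant may not depend on the number of variables.

Besides unit costs, we consider the Lov\'asz extension norms of~\cite{KMPS}. These are $\|x\|=\int_0^\infty\psi(\{i:x_i>y\})\dd y$, where $\psi$ is monotone and submodular and vanishes only on $\emptyset$.

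A \emph{correction} is a nondecreasing $g:[0,1]\to Y$ such that $(g(p_1),\dots,g(p_r))\in K$ for all $(R,K)\in\Gamma_0$ and $p\in\conv R$. Define
\[
\theta_g(y)=\inf\{u:g(u)>y\},\qquad \price(g)=\int_0^1\frac{\dd y}{\theta_g(y)} .
\]
For set cover with frequency $f$, the correction of~\cite{KMPS}, truncated at $1$, has price $2\ln(f+1)$.

\begin{theorem}\label{thm:cover}
The optimal randomized ratio of online $\Gamma_0$-covering is $\inf_g\price(g)$, both for unit costs and for the class of all Lov\'asz extension norms. Under any finitely supported prior, applying $g$ to the running maximum of the posterior is $\price(g)$-competitive.
\end{theorem}

We use the following claim, proved in Appendix~\ref{app}. Let $\Gamma$ be $\Gamma_0$ together with the reset.

\begin{claim}\label{claim:price}
$\inf_g\price(g)\le\rho(\Gamma)$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The upper bound is the argument of~\cite{KMPS} with a general correction. Let $X^*$ be the offline optimum and let $M_i$ be the running maximum of $\E[X_i^*\mid\cF_t]$. Playing $g(M_i)$ is feasible because $K$ is upward closed. Lemma~C.1 of~\cite{KMPS} states that $\theta\cdot\E\,\psi(\{i:M_i\ge\theta\})\le\E\|X^*\|$ for every $\theta>0$. Hence
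\[
\E\Alg\le\int_0^1\E\,\psi\big(\{i:M_i\ge\theta_g(y)\}\big)\dd y\le\price(g)\cdot\E\OPT .
\]
Theorem~A.1 of~\cite{KMPS} turns a guarantee under every finitely supported prior into the same worst-case guarantee for a randomized algorithm. It requires a fixed horizon, compact feasible sets and continuous costs. It applies here because repeated constraints can be ignored.

For the lower bound, let $\alpha_0<\inf_g\price(g)$. By Claim~\ref{claim:price}, Theorem~\ref{thm:lower} gives a hard prior for $\Gamma$ for every $\beta$. As in the usual treatment of paging, split the life of each variable into phases at its resets, and give each phase a fresh variable. This yields a covering input. Its optimum is at most the original $\OPT$: buy each phase in which the offline value is ever $1$.

A covering algorithm also serves the original input. Play $0$ for a variable being reset, and otherwise play the value of its current phase. The upward movement is at most the covering cost. So no covering algorithm has $\E\Alg\le\alpha_0\OPT+\beta$ on all inputs.
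\end{proof}

For example, consider fractional vertex cover, where $g(u)+g(1-u)\ge1$. If the price is finite, then $\theta_g(y)+\theta_g(y')\le1$ for all $y,y'>0$ with $y+y'<1$. So $1/\theta_g(y)+1/\theta_g(1-y)\ge4$ almost everywhere, and the price is at least $2$. This recovers the lower bound of $2$ in~\cite{TZ}.

\section{Integral Constraint Satisfaction}\label{sec:csp}

Let $Y=\{0,1\}$. A scheme is now a function $w(u)=\nu_u(\{1\})$ with $w(0)=0$, and its energy is $\int_0^1w'(u)^2\dd u$.

\subsection{Warm-up: Promise SAT}

\begin{theorem}
Let $\Gamma$ consist of the reset and all clauses with $r$ literals, where the offline solution must satisfy at least $s\ge1$ literals and the algorithm at least one. The optimal ratio is $r/(2s-r)$ if $s>r/2$, and infinite otherwise.
\end{theorem}

\begin{proof}
For the all-positive clause, $(u,\dots,u)\in\conv R$ whenever $u\ge s/r$. So a valid $w$ equals $1$ on $[s/r,1]$. The all-negative clause likewise forces $w=0$ on $[0,1-s/r]$. These conditions conflict if $s\le r/2$. Otherwise they also suffice, since every clause has a literal of fractional value at least $s/r$. The linear interpolation has the least energy, namely $1/(2s/r-1)$.
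\end{proof}

\subsection{All Languages with \texorpdfstring{$K=R$}{K=R}}

A \emph{prime clause} of $R$ is a minimal non-tautological disjunction of literals that holds throughout $R$. Every relation is the conjunction of its prime clauses. Let $f_+$ be the largest width of an all-positive prime clause in $\Gamma$, or $0$ if there is none. Let $f_-$ be the largest width of an all-negative one. The reset gives $f_-\ge1$.

\begin{theorem}
Suppose that $K=R$ for every template of $\Gamma$.
\begin{enumerate}
\item If $f_+=0$, the optimal ratio is $0$.
\item If $\min\{f_+,f_-\}=1$ and no prime clause has literals of both signs, it is $\max\{f_+,f_-\}$.
\item In all other cases it is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
If $f_+=0$, the zero vector satisfies every constraint. So let $f_+\ge1$, and let $w$ be valid. By minimality, each literal of a prime clause has a \emph{witness}: a tuple of $R$ that satisfies this literal and no other literal of the clause. Rounding a witness of a positive clause shows that $w(1)=1$.

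Suppose that a prime clause contains $x_i$ and $\neg x_j$. Choose $u$ with $0<w(u)<1$, and mix their witnesses with weights $u$ and $1-u$. Then $p_i=p_j=u$, and all other literals of the clause are rounded to false. With positive probability $x_i=0$ and $x_j=1$, contradicting validity.

Averaging $k$ witnesses of a positive clause shows that $w(1/k)=1$ for $k\le f_+$. Similarly, $w(1-1/k)=0$ for $k\le f_-$. If $f_+,f_-\ge2$, these conflict at $1/2$. This proves the third case. It also shows, by Cauchy--Schwarz, that the energy is at least $\max\{f_+,f_-\}$.

In the second case, take $w(u)=\clip(f_+u)$ if $f_-=1$, and $w(u)=1-\clip(f_-(1-u))$ if $f_+=1$. A clause of width $k$ has a literal of fractional value at least $1/k$, and this literal is surely rounded to true. The energy is $\max\{f_+,f_-\}$.
\end{proof}

\section{Chasing Positive Bodies}\label{sec:bodies}

Let $Y=[0,1]$, $d\ge2$ and $0<\e\le1$. The language $\Gamma_{d,\e}$ has the reset and two templates of each arity $j\le d$. The \emph{covering} template asks both players for a sum of at least $1$. The \emph{packing} template asks for a sum of at most $1$ offline, and at most $1+\e$ online.

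\begin{theorem}\label{thm:bodies}
The optimal ratio $\rho=\rho(\Gamma_{d,\e})$ satisfies:
\begin{enumerate}
\item[(a)] $\lfloor\log_2d\rfloor/(8\e)\le\rho\le4\ln(1+d)/\e$.
\item[(b)] $\rho=(1+1/\e+o(1))\ln d$ for fixed $\e$ and $d\to\infty$.
\item[(c)] $\rho=2/\e$ if $d=2$ and $1/\e$ is an integer.
\end{enumerate}
\end{theorem}

The bound $\Omega(\e^{-1}\log d)$ carries over to the model of~\cite{BBLS}, which allows arbitrary nonnegative coefficients. Truncate their algorithm's coordinates at $1$, and replace each reset by the packing constraint $(2/\zeta)x_i\le1$, with $\zeta$ from Theorem~\ref{thm:lower}. Charging for movement in both directions changes costs by a factor of at most $2$.

\begin{proof}
Put $\gamma=\e/(1+\e)$.

\paragraph{Upper bounds.} Given nondecreasing functions with $0\le a(y)<b(y)\le1$, let
\[
w(u,y)=\clip\Big(\frac{u-a(y)}{b(y)-a(y)}\Big).
\]
This is nonincreasing in $y$, so it defines a scheme, of energy $\int_0^1\dd y/(b(y)-a(y))$.

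For $0<\delta<\gamma/d$, take $a(y)=y/(1+\e)$ and $b(y)=\delta+(1-d\delta)y$. Then $g^+(u)\le(1+\e)u$, which handles packing. Also $g^-(u)\ge\clip(\frac{u-\delta}{1-d\delta})$. If at most $d$ numbers $p_i$ have sum at least $1$, then either some $g^-(p_i)$ equals $1$, or $\sum_ig^-(p_i)\ge\sum_i\frac{p_i-\delta}{1-d\delta}\ge1$. So the scheme is valid, with energy
\[
\int_0^1\frac{\dd y}{\delta+(\gamma-d\delta)y}=\frac1{\gamma-d\delta}\,\ln\Big(1+\frac{\gamma-d\delta}{\delta}\Big).
\]
Choose $\delta=\gamma/(2d)$ for (a), and $\delta=\gamma/(d\ln d)$ for (b).

For (c), take $a(y)=\e\lfloor y/\e\rfloor$ and $b(y)=a(y)+\e/2$ for $y<1$. The energy is $2/\e$. Here $g^-(u)=\e\lfloor u/\e+\frac12\rfloor$ and $g^+(u)=\e\lceil u/\e\rceil$. If $p_1+p_2\ge1$, then $g^-(p_1)+g^-(p_2)$ is a multiple of $\e$ above $1-\e$, hence at least $1$. If $p_1+p_2\le1$, then $g^+(p_1)+g^+(p_2)$ is a multiple of $\e$ below $1+2\e$, hence at most $1+\e$. Unary constraints are the case $p_2=0$.

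\paragraph{Lower bounds.} Fix a valid scheme. If $j\le d$ and $p_1+\dots+p_j=1$, then~\eqref{eq:box} gives
\begin{equation}\label{eq:sandwich}
1\le\sum_ig^-(p_i)\le\sum_ig^+(p_i)\le1+\e .
\end{equation}
In particular, $I(1/j)\subseteq[1/j,(1+\e)/j]$. For even $j$, apply~\eqref{eq:sandwich} to $j/2$ copies of the pair $(u,2/j-u)$ and integrate over $u$. This gives
\begin{equation}\label{eq:area}
\int_0^{2/j}\big(g^+(u)-g^-(u)\big)\dd u\le\frac{2\e}{j^2}.
\end{equation}
Let $J$ be an interval of levels below $g^-(u_0)$, for some $u_0\le2/j$. Let $\omega(y)$ be the measure of $\{u\le2/j:0<w(u,y)<1\}$. Almost every $y\in J$ has a gap inside $[0,u_0]$, so $e(y)\ge1/\omega(y)$ by~\eqref{eq:gaps}. By Fubini and~\eqref{eq:area}, $\int_J\omega\le2\e/j^2$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:levels}
\int_Je(y)\dd y\ge\frac{j^2|J|^2}{2\e}.
\end{equation}
For (c), use $j=2$, $u_0=1$ and $J=(0,1)$. For (a), use $u_0=1/j$ and the disjoint intervals $J=(\frac1{2j},\frac1j)$, for $j=2,4,\dots,2^{\lfloor\log_2d\rfloor}$. Each contributes $1/(8\e)$.

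For (b), let $3/d\le y\le1/2$. Put $j=\lfloor1/y\rfloor$ and $j'=\lfloor(1+\e)/y\rfloor+1$, both at most $d$. For almost every such $y$ we have $w(1/j,y)=1$ and $w(1/j',y)=0$. Moreover,
\[
\frac1j-\frac1{j'}\le\frac y{1-y}-\frac y{1+\e+y}\le\gamma y+3y^2 .
\]
By~\eqref{eq:gaps}, the energy is at least $\int_{3/d}^{1/2}\frac{\dd y}{\gamma y+3y^2}=\gamma^{-1}\ln d-O_\e(1)$.
\end{proof}

\section*{AI Disclosure}
The results and text of this paper were produced by an AI system.

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{claim:price}]
Let $\nu$ be valid for $\Gamma$, and put $g(u)=\sup_{s\le u}g^-(s)$. By~\eqref{eq:box} and upward closure, $g$ is a correction for $\Gamma_0$. We have $\theta_g(y)=\inf\{u:g^-(u)>y\}$.

Fix a rational $y'\in(0,1)$ with $\theta_g(y')<\infty$, and a sequence $u_k\to\theta_g(y')$ with $g^-(u_k)>y'$. For almost every $y<y'$ we have $w(u_k,y)=1$ for all $k$. Since $w(0,y)=0$, inequality~\eqref{eq:gaps} gives $e(y)\ge1/\theta_g(y')$. This bound is trivial if $\theta_g(y')=\infty$. So, for almost every $y$, it holds for all rational $y'\in(y,1)$. The function $1/\theta_g$ is monotone, hence continuous almost everywhere. Therefore $e(y)\ge1/\theta_g(y)$ almost everywhere, and $\price(g)\le\cE(\nu)$.
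\end{proof}

\end{document}
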